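# Sharp Gaussian Recovery Limits with Partial Support Information: Nonconvex Reweighted Least Squares Matches a Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed signal $x\in\mathbb R^n$ from $m=n^{\theta+o(1)}$ Gaussian measurements, $0<\theta<1$, given a support estimate $\tilde T$ with $|\mathrm{supp}(x)\cup\tilde T|=o(m)$. Let $a_1\ge a_2\ge\cdots$ be the nonzero magnitudes of $x$ outside $\tilde T$, and let $s=\max_j a_j^{-2}\sum_{i\ge j}a_i^2$. We prove that $2s\log(n/m)$ is a sharp threshold in the following sense. Above it, an iteratively reweighted least squares algorithm for weighted $\ell_p$ minimization recovers $x$ stably with high probability. This holds for every fixed $0<p<1$, a small enough prior weight and noise independent of the matrix. Below it, every estimator of degree at most $n^c$ in the matrix amplifies a suitable small Gaussian noise by a power of $n$ on some rearrangement of $x$. At signal-to-noise ratios up to $n^{o(1)}$, the two bounds also give the same formula for the error, up to arbitrarily small changes of the constants. For $p$ near $1$, the algorithm recovers signals that do not minimize the $\ell_p$ quasi-norm.

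*Mathematics subject classification:* 94A12, 94A15, 68Q17.

*Key words:* Signal recovery, Weighted $\ell_p$ minimization, Partial support information, Iteratively reweighted least squares, Low-degree polynomial.

## 1. Introduction

In compressed sensing, a sparse or approximately sparse signal $x\in\mathbb R^n$ is estimated from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $m\ll n$, and $z$ is noise. An estimate $\tilde T$ of the support can be exploited by solving
$$\min_v\ \sum_{i=1}^n\omega_i|v_i|^p\quad\text{subject to}\quad y-Av\in\mathcal B.\tag{1.2}$$
Here $\mathcal B$ describes the noise, $\omega_i=\omega=w^p\in(0,1]$ on $\tilde T$, and $\omega_i=1$ elsewhere. Friedlander et al. [11] studied $p=1$, and the case $p<1$ was treated in [13, 14]. Du and Wan [8] proved stable and robust recovery of approximately sparse signals under a restricted isometry condition, when at least half of $\tilde T$ is correct.

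These theorems concern a global minimizer of (1.2). The experiments in [8] instead run iteratively reweighted least squares (IRLS) on Gaussian matrices and signals $x_j=j^{-2}$. They find that small weights help when $\tilde T$ is accurate, and that $p<1$ generally helps. This raises two questions. How much does the computed solution gain from nonconvexity and from the prior? Could another efficient method gain more?

Chartrand and Yin [5] observed the advantage of nonconvex IRLS numerically. Daubechies et al. [6] proved local superlinear convergence for $p<1$. Global linear rates for $p=1$ were obtained in [17, 18]. For comparison, unweighted $\ell_1$ minimization needs about $2k\log(n/k)$ Gaussian measurements for a $k$-sparse signal with $k\ll n$, whatever its magnitudes [1, 7].

In this paper we answer the first question by an explicit bound for a variant of IRLS. We answer the second, for low-degree estimators, by a matching lower bound. Both are governed by one rule. Let $R(\Lambda)$ be the noise energy plus the energy of the entries outside $\tilde T$ of magnitude at most $\Lambda$. Take the largest $\Lambda$ for which
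$$m\Lambda^2\le 2\log(n/m)\,R(\Lambda).\tag{1.3}$$
The squared error is then, to leading order, the energy of those entries. Corollary 3.1 makes this precise for $m=n^{\theta+o(1)}$, $|\mathrm{supp}(x)\cup\tilde T|=o(m)$, a small prior weight, and Gaussian noise with signal-to-noise ratio at most $n^{o(1)}$. The algorithm uses neither the sparsity, the magnitudes nor the noise level. The competing estimators may know all three.

Rules resembling (1.3) are known for other algorithms. They underlie power allocation in successive decoding [9, 15]. Takeuchi [21] derived reconstruction thresholds at sublinear sparsity for Bayesian message passing, with independent amplitudes of known law. Khajehnejad et al. [16] showed that two-step reweighted $\ell_1$ minimization improves on $\ell_1$ minimization for certain amplitude laws. The closest lower bounds that we know concern hypothesis testing in sparse regression [2, 4]. The bound of [4], for binary signals, reaches the constant $2$ only as $\log k/\log n\to0$. Ours concerns estimation and gives the constant $2$ for every $\theta$ and every magnitude profile.

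Our proofs borrow the comparison with an oracle run from [22], the block structure of sparse superposition codes from [15], and the cumulant inequality of Schramm and Wein [20].

Section 2 gives the algorithm and some lemmas. The main results are stated in Section 3 and proved in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $A$ has independent $N(0,1/m)$ entries, and
$$\mu=m/n,\qquad \ell=\log(n/m).$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The vector $v_U$ agrees with $v$ on $U$ and vanishes elsewhere. The matrix $A_U$ is defined likewise, column by column.

Fix $0<p<1$ and $\gamma>0$. Starting from $b_i^{(0)}=\omega_i$ and $\tau_0=\infty$, the algorithm computes, for $t\ge1$,
$$x^{(t)}=\arg\min\Big\{\sum_ib_i^{(t-1)}v_i^2:\ Av=y\Big\},\qquad g^{(t)}=b^{(t-1)}\circ x^{(t)},\tag{2.1}$$
$$\tau_t=\min\Big\{\tau_{t-1},\ \frac{\gamma\|g^{(t)}\|}{\sqrt n}\Big\},\qquad b_i^{(t)}=\omega_i\min\Big\{1,\frac{\tau_t}{|x_i^{(t)}|}\Big\}^{2-p}.\tag{2.2}$$
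Here $\circ$ is the entrywise product. If $y=0$, the algorithm returns $0$. By Lagrange multipliers,
$$g^{(t)}=A^T\lambda_t,\qquad \lambda_t=\big(A\,\mathrm{diag}(b^{(t-1)})^{-1}A^T\big)^{-1}y.\tag{2.3}$$

This differs from the iteration in [8] in three ways. The constraint is exact. The smoothing uses $\max\{|x_i|,\tau\}$, as in [17, 18]. The parameter $\tau_t$ is set by a root mean square instead of an order statistic.

**Definition 2.1.** An estimator $\hat x(A,y)$ has *degree at most $D$* if each coordinate is a polynomial of degree at most $D$ in the entries of $A$, with coefficients that are arbitrary measurable functions of $y$. A *rearrangement* of $x$ is obtained by permuting its coordinates outside $\tilde T$.

**Lemma 2.1 ([3, 10]).** *Let $u>0$.*

1. *The singular values of an $N\times d$ standard Gaussian matrix, $d\le N$, lie within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.*
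2. *A standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.*
3. *If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\|e\|\le1$, then $\mathbb P(|\langle v,e\rangle|>u)\le2e^{-du^2/2}$.*

**Lemma 2.2 ([20]).** *Let a scalar $\xi$ and a vector $V$ have all moments, and let $Z$ be an independent standard Gaussian vector. Define $\chi_\alpha$ by the formal power series*
$$\frac{\mathbb E\,\xi e^{\langle\Theta,V\rangle}}{\mathbb E\,e^{\langle\Theta,V\rangle}}=\sum_\alpha\chi_\alpha\frac{\Theta^\alpha}{\alpha!}.$$
*Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\big(f(V+Z)-\xi\big)^2\ge\mathbb E\xi^2-\sum_{|\alpha|\le D}\frac{\chi_\alpha^2}{\alpha!}.$$

*Proof.* Put $F(u)=\mathbb Ef(V+u)$. Comparing coefficients gives $\mathbb E\,\xi f(V+u)=\sum_\alpha\chi_\alpha\partial^\alpha F(u)/\alpha!$. The Hermite expansion and Jensen's inequality give
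$$\sum_\alpha\frac{(\mathbb E\,\partial^\alpha F(Z))^2}{\alpha!}=\mathbb EF(Z)^2\le\mathbb Ef(V+Z)^2.$$
By the Cauchy–Schwarz inequality, $(\mathbb E\xi f)^2\le\mathbb Ef^2\sum_{|\alpha|\le D}\chi_\alpha^2/\alpha!$. Expanding the square proves the claim. □

**Lemma 2.3 ([10, Chapter 11]).** *There are absolute constants $C_0,c_0>0$ such that, for $n\ge2m$, the following holds with probability at least $1-e^{-c_0m}$. Every $u\in\mathbb R^m$ equals $Av$ for some $v$ with $\|v\|_1\le C_0\sqrt{m/\log(en/m)}\,\|u\|$.*

## 3. Main Results

We begin with the algorithm.

**Theorem 3.1.** *Let $0<p<1$ and $0<\varepsilon\le1$. There is $c=c(p,\varepsilon)>0$ with the following property. Let $x,z,\tilde T$ and $\omega\in(0,1]$ be fixed, and let $m\le cn$. Suppose that some set $S\supseteq\tilde T$ satisfies*
$$|S|\le cm,\qquad \|x_{S^c}\|_\infty^2\le\frac{c\,\ell}{m}\|x_{S^c}\|^2.\tag{3.1}$$
*Define, with $\sup\emptyset=0$,*
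$$R(\Lambda)=\|z\|^2+\sum_{i:\,|x_i|\le\omega_i\Lambda}x_i^2,\qquad \Lambda_*=\sup\{\Lambda>0:\ m\Lambda^2\le(2+2\varepsilon)\ell R(\Lambda)\}.$$
*Run (2.1)–(2.2) with $\gamma^2=(2+\varepsilon)\ell$. With probability at least $1-2e^{-cm}$, for all $1\le t\le(n/m)^{\varepsilon/5}$,*
$$\|x^{(t)}-x\|^2+\|z\|^2\le(1+\varepsilon)R(\Lambda_*)+2e^{-ct/(\log\ell)^2}\big(\|x\|^2+\|z\|^2\big).\tag{3.2}$$

The second condition in (3.1) says that the tail is spread out. It holds trivially when $S$ contains the support.

The next theorem is the converse. Put $M=\min\{m/\ell^2,\ n/m\}$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$. There is $c=c(\varepsilon)>0$ with the following property. Suppose that $M\ge1/c$ and that $x$ has at least $n/2$ zero entries outside $\tilde T$. Let $z\sim N(0,\nu^2I/m)$ be independent of $A$, with $\nu>0$. Let $H\subseteq\mathrm{supp}(x)\setminus\tilde T$ have at most $m$ elements, let $\Lambda\ge\|x_H\|_\infty$, and put $\sigma^2=\|x_H\|^2+\nu^2$. Assume that*
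$$m\Lambda^2\le(2-\varepsilon)\ell\sigma^2,\qquad \sigma^2\le M^c\nu^2.\tag{3.3}$$
*Then for every estimator of degree at most $M^c$ there is a rearrangement $x'$ of $x$ with*
$$\mathbb E\|\hat x(A,Ax'+z)-x'\|^2\ge(1-\varepsilon)\|x_H\|^2.$$

To compare the theorems, put
$$R_0(\Lambda)=\nu^2+\sum_{i\notin\tilde T,\ |x_i|\le\Lambda}x_i^2,\qquad \Lambda(a)=\sup\{\Lambda>0:\ m\Lambda^2\le a\ell R_0(\Lambda)\},\qquad \mathcal E(a)=R_0(\Lambda(a)).$$
These quantities are the same for all rearrangements of $x$.

**Corollary 3.1.** *Fix $p,\theta,\varepsilon\in(0,1)$ and let $n\to\infty$. Suppose that $m=n^{\theta+o(1)}$, $|\mathrm{supp}(x)\cup\tilde T|=o(m)$ and $\omega^2\ell\le1$. Let $z\sim N(0,\nu^2I/m)$ be independent of $A$, with $\nu>0$ and $\|x\|^2\le n^{o(1)}\nu^2$.*

1. *With $\gamma^2=(2+\varepsilon)\ell$ and $t=\lceil\ell^2\rceil$, with probability tending to one,*
$$\|x^{(t)}-x\|^2+\nu^2\le(1+2\varepsilon)\,\mathcal E(2+3\varepsilon).$$
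2. *For some $c=c(\theta,\varepsilon)>0$ and all large $n$, every estimator of degree at most $n^c$ satisfies*
$$\max_{x'}\mathbb E\|\hat x-x'\|^2+\nu^2\ge(1-\varepsilon)\,\mathcal E(2-\varepsilon),$$
*where $x'$ ranges over the rearrangements of $x$.*

For the recovery threshold, define the *effective sparsity*
$$s_\omega(x)=\sup_{\Lambda>0}\ \Lambda^{-2}\sum_{i:\,|x_i|\le\omega_i\Lambda}x_i^2,\qquad 0\le\omega\le1.$$
Then $s_0(x)$ is the number $s$ in the abstract, and
$$s_0(x)\le s_\omega(x)\le s_0(x)+\omega^2|\tilde T|.\tag{3.4}$$

**Corollary 3.2.** *Let $0<p<1$ and $0<\varepsilon\le1$. There is $c=c(p,\varepsilon)>0$ such that the following holds whenever $m\le cn$, $x\ne0$ and $|\mathrm{supp}(x)\cup\tilde T|\le cm$.*

1. *Let $z$ be fixed, $\gamma^2=(2+\varepsilon)\ell$ and $m\ge(2+3\varepsilon)\ell\,s_\omega(x)$. With probability at least $1-2e^{-cm}$, for all $1\le t\le(n/m)^{\varepsilon/5}$,*
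$$\|x^{(t)}-x\|^2\le\frac{10}{\varepsilon}\|z\|^2+2e^{-ct/(\log\ell)^2}\big(\|x\|^2+\|z\|^2\big).$$
2. *Suppose in addition that $z=0$ and $\log(n\|x\|/x_{\min})\le(n/m)^{\varepsilon/10}$, where $x_{\min}$ is the smallest nonzero magnitude. Then, with the same probability, $x^{(t)}\to x$ with order $2-p$.*
3. *Suppose instead that $m\le(2-\varepsilon)\ell\,s_0(x)$ and $M\ge1/c$. Then there is $\nu>0$ such that, under independent noise $N(0,\nu^2I/m)$, every estimator of degree at most $M^c$ has mean squared error at least $(1-\varepsilon)M^c\nu^2$ on some rearrangement of $x$.*

**Remark 3.1.** If $\omega^2\ell\le1$ and $|\tilde T|=o(m)$, then $\ell(s_\omega-s_0)=o(m)$ by (3.4). Parts 1 and 3 therefore meet at $m=2s_0(x)\log(n/m)$.

**Remark 3.2.** In the notation of [8], let $x$ be $k$-sparse, and let $\tilde T$ have size $\rho k$ and accuracy $\alpha$. Then $s_0(x)\le(1-\alpha\rho)k$, with equality exactly when the missed entries have equal magnitudes. No condition $\alpha\ge1/2$ appears. Wrong indices cost nothing to leading order as long as $|\tilde T|=o(m)$.

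**Remark 3.3.** Low-degree lower bounds are commonly taken as evidence of computational hardness. They are not lower bounds for all polynomial-time algorithms, and IRLS is not itself a polynomial. For example, lattice methods can exploit arithmetic structure when there is essentially no noise [12].

## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 3.1

The case $x=0$, $z=0$ is trivial, so we exclude it. Choose $\eta>0$ small in terms of $\varepsilon$. All constants in $O(\cdot)$ in this proof are absolute. Put
$$\beta=\eta^{1/4},\qquad K=\frac m{\gamma^2},\qquad \Lambda_t=\frac{\tau_t}\mu,\qquad \xi=\frac2p\mu^{1-p}\gamma^2,\qquad L=\frac{\eta^2m}{1000\,\ell}.$$
Let $N$ be the least integer $N\geq2$ with
$$(1+\beta)^{(2-p)^{N-2}}\ge2/\mu.$$
Then $N\le C(p,\eta)\log\ell$. We choose $c$ last, so small that $\ell$ is large, $\mu\le\eta^2$, $N^2\xi\le\eta$ and $(2/\mu)^{1-p}\ge2$. We may also assume that $m$ is large, since the probability bound is vacuous when $cm\le\log2$.

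**Step 1. A good event.** Call $U$ *admissible* if $U\supseteq S$ and $|U\setminus S|\le L$. Let $V_U$ be the span of $x_{U^c}$ and the coordinate vectors indexed by $U$. By (3.1), $\|x_{U\setminus S}\|^2\le\frac12\|x_{S^c}\|^2$. Hence
$$\|x_{U^c}\|_\infty^2\le\frac{2c\ell}m\|x_{U^c}\|^2.\tag{4.1}$$
Let $\mathcal G$ be the event that $\|\mu AA^T-I\|\le\eta$ and
$$\Big|\,\|Av+az\|^2-\|v\|^2-a^2\|z\|^2\Big|\le\eta\big(\|v\|^2+a^2\|z\|^2\big)\tag{4.2}$$
for all admissible $U$, all $v\in V_U$ and all $a\in\mathbb R$.

We have $\dim V_U\le\eta^2m/100$. Apply Lemma 2.1, with $u=\eta\sqrt m/10$, to the restriction of $\sqrt mA$ to $V_U$ and to the projection of $\sqrt mA^Tz/\|z\|$ onto $V_U$. This shows that (4.2) fails for a given $U$ with probability at most $3e^{-\eta^2m/200}$. There are at most $(en/L)^L\le e^{\eta^2m/500}$ admissible sets. Applying Lemma 2.1 also to $A^T$ gives $\mathbb P(\mathcal G^c)\le5e^{-\eta^2m/500}$.

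In Steps 2 and 3 we assume $\mathcal G$. We fix an admissible $U$ and a time $t_1$ such that
$$|x_i^{(t)}|\le\tau_t\qquad\text{for all } i\notin U,\ 1\le t<t_1.\tag{4.3}$$
Thus $b_i^{(t)}=1$ for $i\notin U$ and $0\le t<t_1$.

**Step 2. The smoothing parameter tracks the error.** For $1\le t\le t_1$, define
$$v_t=x-x_U^{(t)}\in V_U,\qquad E_t=\|v_t\|^2+\|z\|^2,\qquad Q_t=\|x_{U^c}^{(t)}\|^2,\qquad r^{(t)}=g_U^{(t)}/\mu.$$
The matrix $W=A_{U^c}A_{U^c}^T$ satisfies $\|\mu W-I\|\le2\eta$. Since $x^{(t)}_{U^c}=A_{U^c}^T\lambda_t$, feasibility gives $W\lambda_t=Av_t+z$. Now (4.2) and its polarized form yield
$$Q_t=(1+O(\eta))\mu E_t,\qquad \|g^{(t)}\|^2=(1+O(\eta))\mu E_t,\qquad \|r^{(t)}-(v_t)_U\|=O(\eta)\sqrt{E_t}.\tag{4.4}$$
For $t<t_1$ put $h_t=x_U^{(t+1)}-x_U^{(t)}$. Then $W(\lambda_{t+1}-\lambda_t)=-Ah_t$, so
$$\|x_{U^c}^{(t+1)}-x_{U^c}^{(t)}\|^2\ge\tfrac\mu2\|h_t\|^2,\qquad \|r^{(t+1)}-r^{(t)}\|\le2\|h_t\|.\tag{4.5}$$

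Introduce
$$\phi_\tau(u)=\int_0^{|u|}2a\min\{1,\tau/a\}^{2-p}\,da,\qquad P_\tau(v)=\sum_{i\in U}\omega_i\big(\phi_\tau(v_i)-\phi_\tau(x_i)\big).$$
As a function of $u^2$, $\phi_\tau$ is concave with derivative $\min\{1,\tau/|u|\}^{2-p}$. Optimality in (2.1) gives
$$\sum_ib_i^{(t)}\big[(x_i^{(t)})^2-(x_i^{(t+1)})^2\big]=\sum_ib_i^{(t)}\big(x_i^{(t)}-x_i^{(t+1)}\big)^2.$$
Together with (4.5), these facts imply, for $1\le t<t_1$,
$$Q_{t+1}+P_{\tau_t}(x^{(t+1)})+\tfrac\mu2\|h_t\|^2\le Q_t+P_{\tau_t}(x^{(t)}).\tag{4.6}$$

The integrand defining $\phi_\tau$ is at most $2\tau^{2-p}a^{p-1}$. Hence $|\phi_\tau(u)-\phi_\tau(u')|\le\frac2p\tau^{2-p}|u-u'|^p$. By Hölder's inequality and $|U|\le m=\gamma^2K$, every $\Lambda>0$ satisfies
$$|P_{\mu\Lambda}(x^{(t)})|\le\tfrac2p(\mu\Lambda)^{2-p}m^{1-p/2}E_t^{p/2}\le\xi\mu\,(K\Lambda^2+E_t).\tag{4.7}$$
The smallness of $\xi$ relies on $p<1$.

By (2.2) and (4.4), $K\Lambda_t^2\le(1+O(\eta))E_t$. The reverse inequality, with the same type of error, holds whenever $\tau_t<\tau_{t-1}$. Given $t\le t_1$, let $t'\le t$ be the last time of such a strict decrease; $t'=1$ is one such time. The smoothing parameter is constant from $t'$ to $t$, so (4.6) telescopes on this interval. Using (4.4) and (4.7), we obtain
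$$E_t=(1+O(\eta))K\Lambda_t^2,\qquad \tau_t=(1+O(\eta))\frac{\gamma\|g^{(t)}\|}{\sqrt n}\qquad(1\le t\le t_1).\tag{4.8}$$

**Step 3. Progress above $\Lambda_*$.** We claim that
$$t_0+N^2\le t_1\ \text{ and }\ \Lambda_{t_0}>\Lambda_*\quad\Longrightarrow\quad\Lambda_{t_0+N^2}<\frac{\Lambda_{t_0}}{1+\eta}.\tag{4.9}$$
Suppose that this fails, and write $\Lambda=\Lambda_{t_0}$ and $E=K\Lambda^2$. Then $E_t=(1+O(\eta))E$ for $t_0\le t\le t_0+N^2$. Summing (4.6) over this window and using (4.7) gives
$$\sum_{t=t_0}^{t_0+N^2-1}\|h_t\|^2=O(\eta+N^2\xi)E=O(\eta)E.$$
So some block of $N$ steps, from time $a$ to time $a'=a+N$, has $\sum_{t=a}^{a'-1}\|h_t\|^2=O(\eta)E/N$. For $i\in U$, set
$$\Delta_i=|r_i^{(a')}-(v_{a'})_i|+\sum_{t=a}^{a'-1}\Big(|(h_t)_i|+|r_i^{(t+1)}-r_i^{(t)}|\Big).$$
By (4.4), (4.5) and the Cauchy–Schwarz inequality, $\|\Delta\|=O(\sqrt{\eta E})$.

Put $\Lambda'=(1+2\beta)\Lambda$. We show that every $i\in U$ satisfies
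$$|r_i^{(a')}|\le|x_i|\,\mathbf 1\{|x_i|\le\omega_i\Lambda'\}+\frac{17\Delta_i+6\mu^{1-p}\Lambda}{\beta}.\tag{4.10}$$
Write $r=r_i^{(a')}$, $u=x_i^{(a')}$ and $u'=x_i^{(a'-1)}$. Since $\mu r=b_i^{(a'-1)}u$, the numbers $r$ and $u$ have the same sign. Therefore
$$\big|\,|r|+|u|-|x_i|\,\big|\le\Delta_i.$$
This proves (4.10) when $|x_i|\le\omega_i\Lambda'$. For $|x_i|>\omega_i\Lambda'$ there are two cases.

*(i) Suppose that $|r_i^{(t)}|\ge(1+\beta)\omega_i\Lambda$ for all $a<t\le a'$.* Put $\alpha_t=|x_i^{(t)}|/(\mu\Lambda)$. Since $\tau_{t-1}\le\mu\Lambda$,
$$\alpha_t=\frac{|r_i^{(t)}|}{\Lambda\,b_i^{(t-1)}}\ge(1+\beta)\max\{1,\alpha_{t-1}\}^{2-p}.$$
The choice of $N$ gives $\alpha_{a'-1}\ge2/\mu$. Hence $b_i^{(a'-1)}\le\mu/2$, and so $|u|\ge2|r|$. Also $\alpha_{a'}\ge2\alpha_{a'-1}$, that is, $|u|\ge2|u'|$. Thus $\Delta_i\ge|u-u'|\ge|r|$.

*(ii) Otherwise $|r|\le(1+\beta)\omega_i\Lambda+\Delta_i$.* If $\Delta_i\ge\beta\omega_i\Lambda/8$, then $|r|\le17\Delta_i/\beta$. If not, then
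$$|u|\ge\beta\omega_i\Lambda-2\Delta_i\ge\tfrac34\beta\omega_i\Lambda,\qquad |u'|\ge|u|-\Delta_i\ge|u|/2.$$
Consequently,
$$|r|\le\frac{\omega_i|u|}\mu\Big(\frac{2\mu\Lambda}{|u|}\Big)^{2-p}\le\frac{6\mu^{1-p}\Lambda}\beta.$$

This proves (4.10). Take Euclidean norms there and use (4.4), $|U|\le\gamma^2K$ and $\mu^{1-p}\gamma\le\eta$. We get
$$\|(v_{a'})_U\|^2\le\sum_{i\in U,\ |x_i|\le\omega_i\Lambda'}x_i^2+O(\beta)E.$$
Outside $U$ we have $\omega_i=1$, and (4.1) gives $\|x_{U^c}\|_\infty^2\le2c\ell E_{a'}/m\le\Lambda^2$. So all of $\|x_{U^c}\|^2$ is counted in $R(\Lambda')$, and
$$E_{a'}\le R(\Lambda')+O(\beta)E.$$
It follows that
$$m\Lambda'^2\le(1+O(\beta))\gamma^2R(\Lambda')\le(2+2\varepsilon)\ell R(\Lambda').$$
This contradicts $\Lambda'>\Lambda_*$ and proves (4.9).

**Step 4. Few indices outside $S$ become large.** Say that $i\notin S$ is *activated* at the first time $t$ with $|x_i^{(t)}|>\tau_t$. Put $t_{\max}=\lfloor(n/m)^{\varepsilon/5}\rfloor$ and $J=\lfloor L\rfloor+1$. We show that, with high probability, fewer than $J$ indices are activated by time $t_{\max}$.

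For a deterministic admissible $U$, define the *$U$-run* to be (2.1)–(2.2) with $b_i^{(t)}$ replaced by $1$ for all $i\notin U$. Let $\mathcal F_U$ be the $\sigma$-field generated by $AA^T$, $A_U$ and $Ax$. In the $U$-run, the matrix inverted in (2.3) is
$$AA^T+A_U\big(\mathrm{diag}(b^{(t-1)})^{-1}-I\big)A_U^T.$$
By induction, $\lambda_t$, $x_U^{(t)}$, $\|g^{(t)}\|$ and $\tau_t$ are $\mathcal F_U$-measurable.

Let $\Pi_U$ be the orthogonal projection onto $V_U^\perp$. If an orthogonal matrix $O$ fixes $V_U$ pointwise, then $A\mapsto AO$ preserves both the law of $A$ and the generators of $\mathcal F_U$. Given $\mathcal F_U$, the vector $\Pi_Ug^{(t)}=\Pi_UA^T\lambda_t$ therefore has a rotation-invariant law in $V_U^\perp$. This space has dimension at least $(1-\eta)n$.

For $i\notin U$, let $\mathcal B(U,i,t)$ be the event that, in the $U$-run,
$$|(\Pi_Ug^{(t)})_i|>\sqrt{(2+\tfrac34\varepsilon)\ell/n}\ \|g^{(t)}\|.$$
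Lemma 2.1 gives
$$\mathbb P\big(\mathcal B(U,i,t)\mid\mathcal F_U\big)\le2e^{-(1+\varepsilon/3)\ell}.\tag{4.11}$$
Let $\bar v=x_{U^c}/\|x_{U^c}\|$, or $\bar v=0$ if $x_{U^c}=0$. Then
$$(\Pi_Ug^{(t)})_i=(A^T\lambda_t)_i-\bar v_i\langle A\bar v,\lambda_t\rangle.\tag{4.12}$$
In particular, $\mathcal B(U,i,t)\in\mathcal F_{U\cup\{i\}}$.

Suppose now that $\mathcal G$ holds and that at least $J$ indices are activated by time $t_{\max}$. List the first $J$ of them as $i_1,\dots,i_J$, ordered by activation time and then by index. Let $n_1,\dots,n_J$ be their activation times, and put $U_j=S\cup\{i_1,\dots,i_{j-1}\}$.

Condition (4.3) holds with $U=U_j$ and $t_1=n_j$. Hence the actual run and the $U_j$-run have the same $g=g^{(n_j)}$. By (4.8),
$$|g_{i_j}|=|x_{i_j}^{(n_j)}|>(1-O(\eta))\frac{\gamma\|g\|}{\sqrt n}.$$
On $\mathcal G$ we have $\|A\bar v\|\le2$ and $\|\lambda_{n_j}\|\le2\sqrt\mu\|g\|$. By (4.1), the last term in (4.12) is thus at most $4\sqrt{2c\ell/n}\,\|g\|\le\eta\gamma\|g\|/\sqrt n$ in absolute value. So $\mathcal B(U_j,i_j,n_j)$ occurs for every $j\le J$.

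The list is determined by its set of indices and their times, so there are at most $\binom nJt_{\max}^J$ possible lists. For each fixed list, the fields $\mathcal F_{U_j}$ increase with $j$, and we can apply (4.11) successively. The total probability is at most
$$\Big(\frac{2en\,t_{\max}}J\,e^{-(1+\varepsilon/3)\ell}\Big)^J\le\Big(\frac{2000e\ell}{\eta^2}\,e^{-2\varepsilon\ell/15}\Big)^J\le e^{-\varepsilon\ell J/10}\le e^{-\varepsilon\eta^2m/10^4}.$$

**Step 5. Conclusion.** With probability at least $1-2e^{-cm}$, the event $\mathcal G$ holds and at most $L$ indices are activated by time $t_{\max}$. Let $U$ be their union with $S$, and take $t_1=t_{\max}$. By (4.9) and the monotonicity of $\Lambda_t$,
$$\Lambda_t\le\max\big\{\Lambda_*,\ (1+\eta)^{1-t/N^2}\Lambda_1\big\}.$$

The vectors $r^{(1)}$ and $x_U^{(1)}$ have the same signs. By (4.4), their sum is within $O(\eta)\sqrt{E_1}$ of $x_U$. Hence $\|(v_1)_U\|\le\|x_U\|+O(\eta)\sqrt{E_1}$, and
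$$K\Lambda_1^2\le(1+O(\eta))\big(\|x\|^2+\|z\|^2\big).$$
Since $R$ is nondecreasing, $\Lambda_*$ itself satisfies its defining inequality. Therefore $K\Lambda_*^2\le(1+\varepsilon/2)R(\Lambda_*)$.

Finally, $x^{(t)}-x=x_{U^c}^{(t)}-v_t$. Using (4.4), (4.8) and $\mu\le\eta^2$, we obtain
$$\|x^{(t)}-x\|^2+\|z\|^2\le(1+O(\eta))K\Lambda_t^2.$$
Together, these estimates give (3.2). □

### 4.2. Proof of Theorem 3.2

We place the entries of $x_H$ at random and reveal enough information to make their locations conditionally independent. We then bound the remaining correlation by cumulants. Put $\kappa=\nu^2/\sigma^2\ge M^{-c}$, and let $1\le D\le M^c$ bound the degree. We may assume that $H\neq\emptyset$.

**Step 1. A random rearrangement.** Let $N=\lfloor n/(2m)\rfloor$. Choose disjoint blocks $B_j$, $j\in H$, each consisting of $j$ and $N-1$ zero coordinates outside $\tilde T$. Move the entry $x_j$ to a uniform position $I_j\in B_j$, independently for each $j$. Let $B=\bigcup_jB_j$, and let $X\in\mathbb R^B$ be the resulting vector. It suffices to bound the error on $B$, averaged over this rearrangement.

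Condition on the columns outside $B$. Let $G$ be the submatrix of $\sqrt mA$ with columns in $B$. Knowing $y$ is then equivalent to knowing
$$Y=GX+\sqrt m\,z.$$
Since $\|X\|=\|x_H\|$, the vector $Y\sim N(0,\sigma^2I)$ is independent of $X$. Given $(X,Y)$, the rows of $G$ are independent, and row $a$ has law
$$N(Y_aX/\sigma^2,\ \Sigma_X),\qquad \Sigma_X=I-XX^T/\sigma^2.$$

Multiply $G$ on the left by an orthogonal matrix, depending only on $Y$, whose first row is $Y^T/\|Y\|$. The new first row $u$ has law $N(\|Y\|X/\sigma^2,\Sigma_X)$. The other rows form a matrix $G'$ with independent $N(0,\Sigma_X)$ rows, independent of $u$ given $(X,Y)$.

We realize $u$ as follows. Given $Y$, and independently of the positions, draw
$$\zeta\sim N\Big(\frac{\|Y\|x_H}{\sigma^2},\ (1-\kappa)I-\frac{x_Hx_H^T}{\sigma^2}\Big)\quad\text{in }\mathbb R^H.$$
The covariance is positive semidefinite because $\|x_H\|^2/\sigma^2=1-\kappa$. Then draw $u_{I_j}\sim N(\zeta_j,\kappa)$ and all other $u_i\sim N(0,1)$, independently. This produces the required law of $u$.

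Let $\mathcal F$ be generated by the outside columns, $Y$, $\zeta$ and $u$. Given $\mathcal F$, the estimator is a polynomial of degree at most $D$ in $G'$. Moreover, the positions $I_j$ are conditionally independent, with
$$\pi_i:=\mathbb P(I_j=i\mid\mathcal F)=\frac{L_j(u_i)}{\sum_{i'\in B_j}L_j(u_{i'})}\quad(i\in B_j),\qquad L_j(v)=\kappa^{-1/2}e^{v^2/2-(v-\zeta_j)^2/(2\kappa)}.$$

**Step 2. The positions remain uncertain.** Put $q_j=\sum_{i\in B_j}\pi_i^2\le1$, so that $\mathbb Eq_j=\mathbb E\pi_{I_j}$. In this step, $C$ and $c'$ are positive constants depending only on $\varepsilon$.

We have $\|Y\|^2\le(1+\varepsilon/8)m\sigma^2$ except with probability $e^{-c'm}$. In that case, by (3.3), the common conditional mean of $\zeta_j$ and $u_{I_j}$ has square at most $(2-3\varepsilon/4)\ell$. Both conditional variances are at most one. Put $a=\sqrt{(2-\varepsilon/2)\ell}$. Since $m\ge\ell$, Gaussian tail bounds give
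$$|\zeta_j|\le a-1,\qquad|u_{I_j}|\le a$$
except with probability $Ce^{-c'\ell}$.

On $[-a,a]$ we have $L_j\le\bar L:=\kappa^{-1/2}e^{a^2/2}$. Condition on $I_j$ and on $\zeta_j$ with $|\zeta_j|\le a-1$. The $N-1$ variables
$$L_j(u_i)\,\mathbf 1\{|u_i|\le a\},\qquad i\in B_j\setminus\{I_j\},$$
are independent. Each has mean $\mathbb P(|N(\zeta_j,\kappa)|\le a)\in[\frac23,1]$ and variance at most $\bar L$. By Chebyshev's inequality, their sum is at least $(N-1)/2$ except with probability $36\bar L/(N-1)$. Therefore
$$\mathbb Eq_j\le Ce^{-c'\ell}+\frac{38\bar L}{N-1}\le Ce^{-c'\ell}+C\kappa^{-1/2}e^{-\varepsilon\ell/4}.$$

For $c\le\varepsilon/4$ we have $\kappa^{-1/2}\le e^{\varepsilon\ell/8}$. Since $M\le e^\ell$, there is $c_1=c_1(\varepsilon)\in(0,1)$ such that $\mathbb Eq_j\le M^{-2c_1}/\ell$ for all large $M$. By Markov's inequality, with probability at least $1-M^{-c_1}$,
$$Q:=\sum_{j\in H}x_j^2q_j\le\frac{M^{-c_1}}\ell\|x_H\|^2.\tag{4.13}$$

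**Step 3. Reduction to cumulants.** From now on, all laws are conditional on $\mathcal F$. We can write $G'/\sqrt\kappa=V+Z$, where $Z$ is standard Gaussian and independent of $(X,V)$. Given $X$, the rows of $V$ are independent and centered Gaussian with covariance
$$\kappa^{-1}\big((1-\kappa)I-XX^T/\sigma^2\big)\succeq0.$$
For a matrix $\Theta$ of the same size as $V$ and an index $i_0\in B$, integrating over $V$ gives
$$\frac{\mathbb E\,X_{i_0}e^{\langle\Theta,V\rangle}}{\mathbb E\,e^{\langle\Theta,V\rangle}}=\sum_{d\ge0}\frac1{d!}\Big(\frac{-1}{2\kappa\sigma^2}\Big)^d\mathrm{cum}\big(X_{i_0},\underbrace{\|\Theta X\|^2,\dots,\|\Theta X\|^2}_{d}\big).\tag{4.14}$$
Here $\mathrm{cum}$ denotes the joint cumulant.

If a homogeneous polynomial $\sum_{|\alpha|=r}\chi_\alpha\Theta^\alpha/\alpha!$ equals $\langle\mathcal T,\Theta^{\otimes r}\rangle$, then
$$\sum_{|\alpha|=r}\chi_\alpha^2/\alpha!\le r!\,\|\mathcal T\|_F^2.$$
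Indeed, equality holds for symmetric $\mathcal T$, and symmetrization does not increase the Frobenius norm. In (4.14), expand
$$\|\Theta X\|^2=\sum_a\sum_{i,i'}\Theta_{ai}\Theta_{ai'}X_iX_{i'}.$$
There are at most $m^d$ choices of the row indices, and $(2d)!\le4^dd!^2$. Applying Lemma 2.2 to each $X_{i_0}$ and summing, we obtain
$$\mathbb E\big[\|\hat x_B-X\|^2\mid\mathcal F\big]\ge\|x_H\|^2-\sum_{0\le d\le D/2}\Big(\frac m{\kappa^2\sigma^4}\Big)^dC_d,\tag{4.15}$$
where
$$C_d=\sum_{i_0,i_1,i_1',\dots,i_d,i_d'\in B}\mathrm{cum}\big(X_{i_0},X_{i_1}X_{i_1'},\dots,X_{i_d}X_{i_d'}\big)^2.$$

**Step 4. Counting.** We have $C_0=Q$. Let $d\ge1$, and call the $2d+1$ indices in a term of $C_d$ its *slots*. Suppose that block $B_j$ occupies $e_j$ slots.

The cumulant is a signed sum of products of moments. The absolute values of its coefficients sum to at most $(d+1)^{d+1}$. Blocks are independent, and two different positions in one block cannot both be occupied. Each product of moments is therefore at most
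$$\prod_j|x_j|^{e_j}\prod_{\text{distinct indices } i}\pi_i$$
in absolute value.

Fix the block of every slot. Sum $\prod\pi_i^2$ over the positions inside the blocks, grouping terms by which slots coincide. Since $q_j\le1$, a used block contributes at most $e_j^{e_j}q_j$. Also $\prod_je_j^{e_j}\le(2d+1)^{2d+1}$.

A joint cumulant vanishes if its arguments split into two independent groups. In a nonzero term, the $d$ products can thus be ordered so that each introduces at most one new block after that of $i_0$. So the number $v$ of used blocks satisfies $1\le v\le d+1$.

There are at most $(2d+1)^{2d+1}$ ways to partition the slots according to their blocks. For a fixed partition with $v$ parts, summing over the choice of blocks gives
$$\sum\ \prod_{j\text{ used}}x_j^{2e_j}q_j\le\Lambda^{2(2d+1-v)}Q^v\le Q\,\Lambda^{2d}\max\{\Lambda^2,Q\}^d.$$
Collecting the factors,
$$C_d\le(d+1)^{2d+2}(2d+1)^{4d+2}\,Q\,\Lambda^{2d}\max\{\Lambda^2,Q\}^d\le Q\Big((2D)^{10}\Lambda^2\max\{\Lambda^2,Q\}\Big)^d.$$

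Thus the sum in (4.15) is at most $Q\sum_{d\ge0}\varrho^d$, where
$$\varrho=\frac{(2D)^{10}}{\kappa^2}\cdot\frac{m\Lambda^2}{\sigma^2}\cdot\frac{\max\{\Lambda^2,Q\}}{\sigma^2}.$$
By (3.3), $m\Lambda^2/\sigma^2\le2\ell$. On the event (4.13),
$$\varrho\le2^{10}M^{12c}\max\{4\ell^2/m,\ 2M^{-c_1}\}\le2^{12}M^{12c-c_1}\le\tfrac12,$$
provided $c\le c_1/24$ and $M$ is large.

On that event, the conditional error is at least $\|x_H\|^2-2Q$. The average error is therefore at least
$$(1-3M^{-c_1})\|x_H\|^2\ge(1-\varepsilon)\|x_H\|^2.$$
Some rearrangement has error at least this average. □

### 4.3. Proof of Corollary 3.1

For part 1, condition on $z$ and take $S=\mathrm{supp}(x)\cup\tilde T$. With probability tending to one, $\|z\|^2=(1+o(1))\nu^2$. Since $\omega^2|\tilde T|=o(m/\ell)$, we have, uniformly in $\Lambda$,
$$R(\Lambda)\le(1+o(1))R_0(\Lambda)+o(m\Lambda^2/\ell).$$
Insert this in the defining inequality for $\Lambda_*$. For large $n$ it gives $\Lambda_*\le\Lambda(2+3\varepsilon)$ and $R(\Lambda_*)\le(1+o(1))\mathcal E(2+3\varepsilon)$. At $t=\lceil\ell^2\rceil$, the last term of (3.2) is $o(\nu^2)$. This proves part 1.

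For part 2, apply Theorem 3.2 with $\Lambda=\Lambda(2-\varepsilon)$ and
$$H=\{i\notin\tilde T:\ 0<|x_i|\le\Lambda\}.$$
Then $\sigma^2=\mathcal E(2-\varepsilon)$ and $M=n^{\min\{\theta,1-\theta\}+o(1)}$. Both conditions in (3.3) hold. □

### 4.4. Proof of Corollary 3.2

Take $S=\mathrm{supp}(x)\cup\tilde T$. Under the hypothesis of part 1,
$$R(\Lambda_*)\le\|z\|^2+s_\omega(x)\Lambda_*^2\le\|z\|^2+\frac{2+2\varepsilon}{2+3\varepsilon}R(\Lambda_*).$$
Hence $R(\Lambda_*)\le5\|z\|^2/\varepsilon$, and part 1 follows from (3.2).

For part 2 we use a local argument of the type in [6]. Work on $\mathcal G$, and put $\delta_t=\|x^{(t)}-x\|$. Every $h\in\ker A$ satisfies $\|h_S\|\le4\mu^{-1/2}\|h_{S^c}\|$, so $\|h\|^2\le17n\|h_{S^c}\|^2$. Also, for every $t$,
$$\|g^{(t)}\|^2\le2\|g^{(t)}_{S^c}\|^2\le2\delta_t^2,$$
which gives $\tau_t\le\delta_t$.

Suppose that $\delta_t\le x_{\min}/2$. Then $b_i^{(t)}\ge(\tau_t/\delta_t)^{2-p}$ outside $S$, and $b_i^{(t)}\le(2\tau_t/|x_i|)^{2-p}$ on $\mathrm{supp}(x)$. For $h=x^{(t+1)}-x$, optimality gives
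$$\sum_ib_i^{(t)}h_i^2=-\sum_ib_i^{(t)}x_ih_i.$$
Consequently,
$$\frac{\delta_{t+1}}{x_{\min}}\le68\,n^{3/2}\Big(\frac{\delta_t}{x_{\min}}\Big)^{2-p}.$$
By part 1 and the assumption on $x_{\min}$, we have $\delta_{t_{\max}}/x_{\min}\le(136n^{3/2})^{-1/(1-p)}$ once $n/m$ is large enough. Convergence of order $2-p$ follows.

For part 3, let $\Lambda$ attain the supremum defining $s_0(x)$, and let $H=\{i\notin\tilde T:0<|x_i|\le\Lambda\}$. Put $\nu^2=M^{-c}\|x_H\|^2$, with $c$ at most half the constant of Theorem 3.2. For large $M$, that theorem applies and gives the claim. □

## 5. Examples

In this section $\tilde T=\emptyset$, and we write $s(x)$ for the effective sparsity.

**Example 5.1 (Gaussian amplitudes).** Let the $k$ nonzero entries be independent copies of a standard Gaussian variable $\xi$. As $k\to\infty$, the Glivenko–Cantelli theorem gives
$$\frac{s(x)}k\to\max_{\Lambda>0}\frac{\mathbb E[\xi^2\mathbf 1\{|\xi|\le\Lambda\}]}{\Lambda^2}\approx0.214$$
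in probability. For $k=n^{\theta+o(1)}$, the threshold of Corollary 3.2 is about $0.43\,k\log(n/k)$. The $\ell_1$ threshold is $2k\log(n/k)$.

**Example 5.2 (power laws).** Let $d>1/2$, let $x_j=j^{-d}$ for $j\le n/2$, and let the other entries be zero. Let $m=n^{\theta+o(1)}$ with $0<\theta<1$, and put
$$J=\frac{(2d-1)m}{2\ell},\qquad \mathcal E_J=\frac{J^{1-2d}}{2d-1}.$$
Take Gaussian noise with $\nu^2=\mathcal E_J/\ell$, and fix $0<\varepsilon<1/2$.

Condition (3.1) holds for large $n$ with $S=\{1,\dots,\lfloor cm\rfloor\}$. If $j$ is the first index with $j^{-d}\le\Lambda_*$, then
$$m\le(2+2\varepsilon)\ell\Big(1+\frac j{2d-1}+j^{2d}\|z\|^2\Big).$$
So $j\ge(1-o(1))J/(1+\varepsilon)$ with high probability. After $\lceil\ell^2\rceil$ iterations, Theorem 3.1 bounds the squared error by $(1+o(1))(1+\varepsilon)^{2d}\mathcal E_J$.

Conversely, apply Theorem 3.2 with $H=\{j:(1+\varepsilon)J\le j\le m\}$ and $\Lambda=\|x_H\|_\infty$. It gives the lower bound $(1-o(1))(1-\varepsilon)(1+\varepsilon)^{1-2d}\mathcal E_J$.

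Both bounds approach the best $J$-term approximation error as $\varepsilon\to0$. For the exponent $d=2$ used in [8], $J=3m/(2\ell)$.

The last example shows that the success of the algorithm cannot be deduced from a theorem about the global minimizer.

**Proposition 5.1.** *There are absolute constants $a>0$ and $p_0<1$ with the following property. Fix $p\in[p_0,1)$ and $\theta\in(0,1)$. Let $k=\lfloor n^\theta\rfloor$, $m=\lfloor ak\log(n/k)\rfloor$ and $z=0$. Let*
$$x_j=\exp\Big(\frac{j-1}{(1-p)k}\Big)\quad(j\le k),\qquad x_j=0\quad(j>k).$$
*With probability tending to one, the iteration with $\gamma^2=3\ell$ converges to $x$, although $x$ does not minimize $\|v\|_p$ subject to $Av=Ax$.*

*Proof.* Summing a geometric series gives $s(x)\le1+(1-p)k/2$. If $p_0=\max\{1/2,1-a/3\}$, then $m\ge5\ell s(x)$ for large $n$. Corollary 3.2 with $\varepsilon=1$ gives convergence.

Let $h$ be the indicator vector of $\{1,\dots,k\}$. By concavity,
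$$\|x\|_p^p-\|x-h\|_p^p\ge p\sum_{j\le k}x_j^{p-1}\ge\frac k{2e}.$$
We now represent $Ah$ cheaply by the other columns, in the spirit of the quotient property in [19]. With probability tending to one, all columns have norm at most $2$, $\|Ah\|\le2\sqrt k$, and Lemma 2.3 holds for the last $n-k$ columns.

Put $K=2ak$. Every $u$ then equals $Av$ with $v$ supported outside $\{1,\dots,k\}$ and $\|v\|_1\le C_0\sqrt K\|u\|$. Apply Maurey's sampling argument: draw $J=\lceil16C_0^2K\rceil$ indices with probabilities $|v_i|/\|v\|_1$, and average the vectors $\|v\|_1\,\mathrm{sgn}(v_i)e_i$, where $e_i$ is the $i$th coordinate vector. The average $v'$ satisfies $\mathbb E\|Av'-u\|^2\le4\|v\|_1^2/J$. Some outcome therefore has
$$\|Av'-u\|\le\|u\|/2,\qquad\|v'\|_p^p\le J^{1-p}\|v\|_1^p\le CK^{1-p/2}\|u\|^p,$$
where $C$ is absolute.

Start with $u=Ah$ and repeat this construction on the residual. Summing the series gives a vector $v''$, supported outside $\{1,\dots,k\}$, with
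$$Av''=Ah,\qquad\|v''\|_p^p\le C'\sqrt a\,k.$$
Here $C'$ is absolute for $p\ge1/2$ and $a\le1/2$. Choose $a$ with $C'\sqrt a<1/(2e)$. Then $x-h+v''$ is feasible and has smaller quasi-norm than $x$. □

## 6. Conclusions

For Gaussian measurements with $m=n^{\theta+o(1)}$ and $|\mathrm{supp}(x)\cup\tilde T|=o(m)$, the threshold $2s_0(x)\log(n/m)$ is attained by nonconvex IRLS with a small prior weight. Estimators of degree $n^c$ cannot lower it. The prior removes the entries it covers from the count, and nonconvexity replaces the number of remaining entries by their effective sparsity.

The guarantees concern a fixed signal and noise independent of the matrix, and they require $n/m$ to be large. Signals with large support must satisfy the tail condition (3.1). We have not proved the upper bound for the exact smoothing rule of [8], nor the lower bound without noise or beyond polynomial estimators.
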